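\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{makecell}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Analysis of the Optimistic Method with Batching
for Monotone Finite-Sum Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of the Optimistic Method with Batching}
\institute{}
\maketitle

\begin{abstract}
Pichugin, Pechin, Beznosikov and Gasnikov proved that an optimistic method with
negative momentum solves monotone finite-sum variational inequalities with optimal
oracle complexity, even when it uses batches. We give a simpler, self-contained
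proof of their theorem. After a change of variables, the method satisfies the
inclusion of a proximal point step in conditional expectation. As a result, one
elementary identity handles the extrapolation, the momentum and the noise alike.
We obtain the same bound with the same constant, for a larger range of parameters.
\keywords{variational inequalities \and variance reduction \and batching \and
proximal point method}
\end{abstract}

\section{Introduction}

This note is about the composite variational inequality
\begin{equation}\label{eq:VI}
\text{find } x^*\in\R^d:\quad
\langle F(x^*),u-x^*\rangle+g(u)-g(x^*)\ge 0\quad\text{for all } u\in\R^d,
\end{equation}
with a monotone operator $F$ and a convex function $g$. Two standard special cases
show its scope; many applications are described in \cite{FP}.

\begin{example}[Minimization]
For a convex differentiable $f$ and $F=\nabla f$, the solutions of \eqref{eq:VI}
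are the minimizers of $f+g$.
\end{example}

\begin{example}[Saddle point]
For a convex-concave differentiable $f$, take $F=(\nabla_{x_1}f,-\nabla_{x_2}f)$
and $g(x)=g_1(x_1)+g_2(x_2)$. Then \eqref{eq:VI} describes the saddle points of
$f(x_1,x_2)+g_1(x_1)-g_2(x_2)$.
\end{example}

When the problem is built from data, the operator is usually an average,
\begin{equation}\label{eq:sum}
F(x)=\frac1M\sum_{m=1}^M F_m(x),
\end{equation}
and a typical iteration can afford only a batch of $b$ terms. The main theorem of
Pichugin, Pechin, Beznosikov and Gasnikov \cite{PPBG} gives an $\cO(1/K)$ rate for
a method of this kind. The resulting oracle complexity does not grow with $b$ over
a wide range of batch sizes. The method is short, but its analysis is a long
computation. Our goal is the following.

\begin{quote}
\textit{Prove the theorem of \cite{PPBG}, for the same algorithm and with no loss in
the bound, by a short argument from first principles.}
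\end{quote}

\textbf{Our contribution and related works.}
The classical methods for \eqref{eq:VI} are the extragradient method \cite{Kor,Nem},
Tseng's method \cite{Tseng} and their single-call, or optimistic, relatives
\cite{Popov,MT}. Variance-reduced versions for monotone finite sums were developed
in \cite{CJST,AMC,AM}, and lower bounds in \cite{HXZ}. The algorithm considered here
comes from Kovalev et al.\ \cite{Kov}, who treated strongly monotone problems. A later
paper \cite{PPBNG} adapts the analysis of \cite{PPBG} to a double-loop variant with
Bregman distances. The recent works \cite{NNT,Zhou} bound residuals, rather than the
gap, for other algorithms.

The closest proofs that we know are that of \cite{PPBG} and that of Alacaoglu and
Malitsky for the extragradient method \cite[Theorem~2.5]{AM}. Both expand the squared
distances from the iterate and from a random reference point to a test point $u$.
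This creates two stochastic errors that depend on $u$, one from the batch and one
from the reference point. Each gets its own estimate, through a lemma that exchanges
supremum and expectation. In \cite{PPBG} one must also telescope the extrapolation
terms and absorb three kinds of leftover inner products.

We start instead from the observation that a suitable combination $z^k$ of the
variables satisfies
\begin{equation}\label{eq:idea}
z^{k-1}-\EE_k z^k\in\eta\,(F+\partial g)(x^k)
\end{equation}
with no error term. Here $x^k$ is the iterate, $\eta$ is the stepsize, and $\EE_k$
conditions on the history up to the computation of $x^k$. The left side of
\eqref{eq:idea} is a weighted sum of the decrements of three sequences. One identity,
applied to each of them, bounds the gap along every trajectory by sums of squares in
which $u$ does not occur. So there are no operator inner products to telescope or
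absorb, and no separate lemma on the reference point; see Table~\ref{tab:proofs}.

The tools are known. Optimistic methods are read as approximate proximal point
methods in \cite{MOP}. The identity \eqref{eq:four} is the one behind the hybrid
proximal extragradient method \cite{SS,MS}. Our sequence $y^k$ adapts Tseng's
correction step, whose link with the optimistic method was pointed out by B\"ohm et
al.\ \cite{BSCB}. Our sequence $h^k$ is the auxiliary sequence of Nemirovski et al.\
\cite{NJLS}, which also underlies the exchange lemma. Conditioning before the
reference point is refreshed occurs, for example, in \cite{NNT}. The variance
calculation inside Lemma~\ref{lem:error} is the usual one, as in \cite{PPBG}. What we
contribute is the inclusion \eqref{eq:idea} for this method and the decomposition
\eqref{eq:split} that it yields.

\begin{table}[t]
\centering\small
\caption{Ingredients of three proofs of an $\cO(1/K)$ bound on the expected gap.
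The proof in \cite{AM} concerns a different algorithm. All three proofs also use
inequalities of the type $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$; ours does so twice.}
\label{tab:proofs}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Ingredient} & \cite{AM} & \cite{PPBG} & \textbf{This paper}\\\hline
Noise processes to separate from the supremum & 2 & 2 & 1\\\hline
Inner products absorbed by Young's inequality & 1 & 3 & 0\\\hline
Separate $u$-dependent error for the reference point & yes & yes & no\\\hline
Telescoping of operator inner products & no & yes & no\\\hline
Additional Lyapunov estimate at a solution & yes & no & no\\\hline
\end{tabular}
\end{table}

\section{Problem Setup and Assumptions}

We work in $\R^d$ with the Euclidean norm. The function $g$ is proper, convex and
lower semicontinuous, and $\prox_{\eta g}(a)$ is the minimizer of
$\eta g(x)+\frac12\|x-a\|^2$. Its optimality condition reads
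\begin{equation}\label{eq:prox}
x=\prox_{\eta g}(a)\quad\Longrightarrow\quad a-x\in\eta\,\partial g(x).
\end{equation}
For a random vector $X$, let $\Var X=\EE\|X-\EE X\|^2$. Variances of independent
vectors add, and $\Var X\le\EE\|X-c\|^2$ for every constant vector $c$.

\begin{assumption}\label{ass}
For all $u,v\in\R^d$:
\begin{itemize}
\item $\langle F(u)-F(v),u-v\rangle\ge0$;
\item $\|F(u)-F(v)\|\le L\|u-v\|$;
\item $\frac1M\sum_{m=1}^M\|F_m(u)-F_m(v)\|^2\le\bar L^2\|u-v\|^2$.
\end{itemize}
\end{assumption}

These conditions follow from those of \cite{PPBG}, where each $F_m$ is
$L_m$-Lipschitz and $\bar L^2=\frac1M\sum_m L_m^2$. If the operators are given only
on $\dom g$, everything below holds unchanged for a starting point in $\dom g$.

\section{Main Part}

Algorithm~\ref{alg} is the method of \cite{PPBG}. The vector $\Delta^k$ estimates the
optimistic direction $2F(x^k)-F(x^{k-1})$. The reference point $w^k$ serves both to
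reduce the variance of this estimate and to pull the iterate back. All indices and
coins are drawn independently.

\begin{algorithm}[h]
\caption{Optimistic method with momentum and batching \cite{PPBG}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta>0$, $\gamma>0$, $p\in(0,1)$, $b\in\{1,\dots,M\}$,
       and $x^0=w^0=x^{-1}=w^{-1}$
\For{$k=0,1,\dots$}
\State Draw a batch $S^k=(j^k_1,\dots,j^k_b)$ of uniform indices in $\{1,\dots,M\}$
\State $\Delta^k=F(w^{k-1})+\frac1b\sum_{j\in S^k}
       \big[F_j(x^k)-F_j(w^{k-1})+F_j(x^k)-F_j(x^{k-1})\big]$\label{line:delta}
\State $x^{k+1}=\prox_{\eta g}\big(x^k+\gamma(w^k-x^k)-\eta\Delta^k\big)$\label{line:prox}
\State Toss a coin: $w^{k+1}=x^{k+1}$ with probability $p$, otherwise $w^{k+1}=w^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Fix a compact set $\cC$ that meets $\dom g$, and let $D=\max_{u\in\cC}\|x^0-u\|$.
Accuracy is measured by the restricted gap \cite{Nes},
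\[
\Gap(x)=\sup_{u\in\cC\cap\dom g}\big[\langle F(u),x-u\rangle+g(x)-g(u)\big].
\]
One normally chooses $\cC$ to contain a solution, but the proof does not need this.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg} with
\[
0<p=\gamma\le\frac14,\qquad
0<\eta\le\min\Big\{\frac{\sqrt{pb}}{4\bar L},\frac1{4L}\Big\}.
\]
Then for every $K\ge1$ the average $\bar x^K=\frac1K\sum_{k=1}^K x^k$ satisfies
\begin{equation}\label{eq:main}
\EE\big[\Gap(\bar x^K)\big]\le\frac{2D^2}{\eta K}.
\end{equation}
In particular, for the tuning of \cite{PPBG}, namely $p=\gamma\le\frac1{16}$ and
$\eta=\min\big\{\frac{\sqrt{\gamma b}}{8\bar L},\frac1{8L}\big\}$, the expected gap
is at most $\varepsilon$ as soon as
\[
K\ge16D^2\Big(\frac1{\sqrt{pb}}\frac{\bar L}{\varepsilon}+\frac L\varepsilon\Big).
\]
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof. The statement in \cite{PPBG}
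writes $x^k$ for the output, but the proof there concerns the average and ends with
exactly \eqref{eq:main}. Nothing is lost by this reading: Appendix~\ref{app:last}
shows that the rate fails for individual iterates.

The oracle complexity follows by counting. The first evaluation of $F$ costs $M$
calls to the terms $F_m$, and each iteration costs at most $3b+pM$ calls in
expectation. For $p=\min\{b/M,1/16\}$ we have $3b+pM\le4b$ and
$1/\sqrt{pb}\le4\sqrt M/b$. This recovers the corollary of \cite{PPBG}, here with the
initial cost included.

\begin{corollary}
With $p=\gamma=\min\{b/M,1/16\}$ and the stepsize of \cite{PPBG},
Algorithm~\ref{alg} reaches $\EE[\Gap(\bar x^K)]\le\varepsilon$ in
\[
\cO\Big(M+\sqrt M\,\frac{\bar LD^2}{\varepsilon}+b\,\frac{LD^2}{\varepsilon}\Big)
\]
expected oracle calls.
\end{corollary}

For $b\le\sqrt M\bar L/L$ the last term can be dropped, so the bound does not depend
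on the batch size.

\section{Conclusion}

The optimistic method with momentum and batching satisfies a proximal point inclusion
in conditional expectation. Its rate follows from this fact, one identity and one
second-moment bound. The algorithm is unchanged, so we refer to \cite{PPBG} for
experiments.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:proof}

Put $q=1-p\ge\frac34$. Every random variable below takes finitely many values, so all
expectations exist. For $k\ge1$, let $\EE_k$ and $\Var_k$ be conditional on the batches
$S^0,\dots,S^{k-1}$ and on the coins that produced $w^1,\dots,w^{k-1}$. These determine
$x^k$ and all variables with smaller index. Given them, $w^k$ depends only on the next
coin and $\Delta^k$ only on $S^k$. Hence $w^k$ and $\Delta^k$ are conditionally
independent, with
\begin{equation}\label{eq:means}
\EE_k w^k=px^k+qw^{k-1},\qquad \EE_k\Delta^k=2F(x^k)-F(x^{k-1}).
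\end{equation}
For $k\ge0$ define
\[
y^k=x^k-\frac\eta q\big(\Delta^k-F(x^k)\big),\qquad z^k=qy^k+w^k.
\]
Since $\Delta^0=F(x^0)$, we have $y^0=x^0$. The first lemma is the inclusion
\eqref{eq:idea}, and the second says that $y^k$ is close to $x^k$.

\begin{lemma}\label{lem:incl}
For $k\ge1$, the vector $v^k=z^{k-1}-\EE_kz^k$ lies in
$\eta F(x^k)+\eta\,\partial g(x^k)$.
\end{lemma}

\begin{proof}
By the definitions and \eqref{eq:means},
\begin{align*}
z^{k-1}&=qx^{k-1}+w^{k-1}-\eta\Delta^{k-1}+\eta F(x^{k-1}),\\
\EE_kz^k&=x^k+qw^{k-1}-\eta F(x^k)+\eta F(x^{k-1}).
\end{align*}
Thus $v^k-\eta F(x^k)=(qx^{k-1}+pw^{k-1}-\eta\Delta^{k-1})-x^k$. This lies in
$\eta\,\partial g(x^k)$ by line~\ref{line:prox} and \eqref{eq:prox}. \qed
\end{proof}

\begin{lemma}\label{lem:error}
For $k\ge1$,
\[
8q^2\,\EE_k\|y^k-x^k\|^2\le q\|x^k-x^{k-1}\|^2+p\|x^k-w^{k-1}\|^2.
\]
\end{lemma}

\begin{proof}
The $b$ summands in line~\ref{line:delta} are conditionally independent, and each has
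second moment at most $2\bar L^2(\|x^k-w^{k-1}\|^2+\|x^k-x^{k-1}\|^2)$. Since
$\eta^2L^2\le\frac1{16}$ and $\eta^2\bar L^2/b\le\frac p{16}$, we get
\begin{align*}
8q^2\,\EE_k\|y^k-x^k\|^2
&=8\eta^2\|F(x^k)-F(x^{k-1})\|^2+8\eta^2\Var_k\Delta^k\\
&\le\big(\tfrac12+p\big)\|x^k-x^{k-1}\|^2+p\|x^k-w^{k-1}\|^2.
\end{align*}
Finally, $\frac12+p\le q$. \qed
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:main}.}
Collect all the noise in one sequence: $h^0=x^0$ and
$h^k=h^{k-1}-\frac12(z^k-\EE_kz^k)$. Then
\begin{equation}\label{eq:split}
v^k=q\,(y^{k-1}-y^k)+(w^{k-1}-w^k)+2\,(h^{k-1}-h^k).
\end{equation}
Let $u\in\cC\cap\dom g$. Monotonicity of $F$ and convexity of $g$, followed by
Lemma~\ref{lem:incl}, give
\begin{align*}
&\eta K\big[\langle F(u),\bar x^K-u\rangle+g(\bar x^K)-g(u)\big]\\
&\qquad\le\eta\sum_{k=1}^K\big[\langle F(x^k),x^k-u\rangle+g(x^k)-g(u)\big]
\le\sum_{k=1}^K\langle v^k,x^k-u\rangle.
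\end{align*}
For any sequence $a=(a^k)$, expanding the squares shows that
\begin{equation}\label{eq:four}
2\sum_{k=1}^K\langle a^{k-1}-a^k,x^k-u\rangle=\|a^0-u\|^2-\|a^K-u\|^2+T(a),
\end{equation}
where $T(a)=\sum_{k=1}^K\big(\|a^k-x^k\|^2-\|a^{k-1}-x^k\|^2\big)$ does not depend
on $u$. Apply this to the three sequences in \eqref{eq:split}. They all start at $x^0$
and their weights sum to $q+3\le4$. So, along every trajectory,
\begin{equation}\label{eq:path}
2\eta K\,\Gap(\bar x^K)\le4D^2+q\,T(y)+T(w)+2\,T(h).
\end{equation}
It remains to take expectations. With all sums over $k=1,\dots,K$, put
\[
A=\sum\EE\|x^k-x^{k-1}\|^2,\quad
B=p\sum\EE\|x^k-w^{k-1}\|^2,\quad
N=\sum\EE\|y^k-x^k\|^2.
\]
\begin{itemize}
\item We have
$\|y^{k-1}-x^k\|^2\ge\frac12\|x^k-x^{k-1}\|^2-\|y^{k-1}-x^{k-1}\|^2$ and $y^0=x^0$.
Hence $\EE\,T(y)\le2N-\frac12A$.

\item We have $\EE_k\|w^k-x^k\|^2=q\|w^{k-1}-x^k\|^2$. Hence $\EE\,T(w)=-B$.

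\item We have $\EE_kh^k=h^{k-1}$, and $y^k,w^k$ are conditionally independent, so
\[
\EE_k\|h^k-x^k\|^2-\|h^{k-1}-x^k\|^2=\Var_kh^k
=\tfrac14\big(q^2\Var_ky^k+\Var_kw^k\big).
\]
Here $\Var_ky^k\le\EE_k\|y^k-x^k\|^2$ and $\Var_kw^k=pq\|x^k-w^{k-1}\|^2$.
Hence $\EE\,T(h)\le\frac14(q^2N+B)$.
\end{itemize}
Substituting these three bounds into \eqref{eq:path} gives
\[
2\eta K\,\EE\big[\Gap(\bar x^K)\big]\le4D^2+\tfrac12\big[(4q+q^2)N-qA-B\big].
\]
By $q\ge\frac34$ and Lemma~\ref{lem:error}, $(4q+q^2)N\le8q^2N\le qA+B$. This proves
\eqref{eq:main}. The iteration count follows because the stepsize of \cite{PPBG} has
$1/\eta\le8(\bar L/\sqrt{pb}+L)$. \qed

\section{Why the Iterates Are Averaged}\label{app:last}

This appendix is not used in the proof. It checks that the slow last-iterate
convergence known for optimistic methods \cite{GPD} also occurs for
Algorithm~\ref{alg}.

Identify $\R^2$ with $\mathbb C$. Take $M=b=1$, $g=0$, $x^0=1$ and
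$F(x)=\mathrm i\lambda x$ with $0<\lambda\le1$, and let $\cC$ be the closed unit disc.
Then $\Gap(x)=\lambda|x|$, $D=2$, and Assumption~\ref{ass} holds with $L=\bar L=1$.
Use the tuning $p=\gamma=\frac1{16}$, $\eta=\frac1{32}$ of \cite{PPBG}, and put
$s=\mathrm i\eta\lambda$. The means satisfy
\[
\EE x^{k+1}=(q-2s)\,\EE x^k+p\,\EE w^k+s\,\EE x^{k-1},\qquad
\EE w^{k+1}=p\,\EE x^{k+1}+q\,\EE w^k.
\]
This is a linear recursion for $(\EE x^k,\EE w^k,\EE x^{k-1})$ whose matrix entries are
real polynomials in $s$. At $s=0$ the eigenvalues are $1,q^2,0$, and the initial vector
$(1,1,1)$ is an eigenvector for $1$. Simple eigenvalues and their spectral projections
are analytic in $s$. So, as $\lambda\to0$ and uniformly in $k$,
\[
\EE x^k=\big(1+\cO(\lambda)\big)\rho^k+\cO(\lambda),\qquad
\rho=1+cs+\cO(\lambda^2),\quad c\in\R.
\]
Since $s$ is imaginary, $|\rho|=1+\cO(\lambda^2)$. Choose $\lambda=K^{-1/2}$ with $K$
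large. Then $|\EE x^k|\ge c_0$ for all $k\le K$, where $c_0>0$ is an absolute constant.
Therefore $\EE[\Gap(x^k)]\ge c_0/\sqrt K$ for all $k\le K$, although $L$, $\bar L$, $D$,
$p$ and $b$ do not depend on $K$.

\end{document}
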